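# How Much of the Black Box Must Be Unpacked? Exact Audit Exponents under Smooth Misalignment with Unbounded Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how many bits an algorithmic audit must reveal to bring a misaligned agent within $\varepsilon$ of first best. We use the quadratic-loss model of Blattner, Nelson and Spiess and allow arbitrary nonlinear explainers. The principal observes the state. The agent's bias is smooth in the state, has constant rank, and is linear in a private type with full support and finite moments of all orders, such as a Gaussian type. For fixed dimension and $\varepsilon\to0$, the number of bits is $(\kappa+o(1))\log_2(1/\varepsilon)$, and we give a formula for $\kappa$. Dictating the explanation is not optimal in general. The optimal exponent is attained by a menu of passing explanations. It averages two codimensions, one for all types jointly and one for the worst single type. In a four-dimensional example with two-dimensional misalignment, dictation has exponent $4$ and the optimum is $7/2$. One-dimensional misalignment can force the exponent of full disclosure. It can also allow exponent one when every first-best linear explainer must disclose everything.

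## 1 Introduction

A regulator who oversees a credit score or a hiring model usually sees only a short description of it, and the firm builds its model knowing which descriptions will pass. Blattner, Nelson and Spiess (2021), henceforth BNS, model the description as a $k$-dimensional linear projection of an $n$-dimensional prediction function. They show that a projection aimed at the conflict of interest attains the first best once $k$ reaches the rank of the misalignment. They set nonlinear explainers aside, since one real number could then encode the whole function. This leaves open whether their rank is a limit on oversight or a consequence of linearity.

We answer this question by counting bits. An explainer may be any map into $N$ messages, and we ask how fast $N$ must grow as the root mean squared distance from first best, $\varepsilon$, goes to zero. A bounded $k$-dimensional explanation reported to precision $\varepsilon$ takes about $\varepsilon^{-k}$ values. The exponent of $N$ is therefore a notion of dimension that applies to every explainer.

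We assume that losses are quadratic and that the audit conditions on the state. In each state, the agent's possible biases form an $r$-dimensional subspace that moves smoothly with the state. His private type has full support and finite moments of all orders. Under these assumptions we obtain three results.

First, we find the exact exponent when the principal *dictates*, that is, passes a single explanation in each state, as in the first-best audits of BNS. It is the codimension, in the worst state, of the largest subspace that is orthogonal to the bias and on which the derivative of the bias vanishes as a bilinear form.

Second, we find the exact exponent over all audits, including those with ex-ante restrictions and fines. It can be strictly smaller, because a menu lets different types pass with different explanations. Screening works only at distances below about $\sqrt\varepsilon$, which is half of the relevant scales. The exponent is consequently the average of a codimension for all types and a codimension for the worst single type.

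Third, neither the rank in BNS nor the dimension $r$ determines the exponent. When $r=1$ and the BNS rank is $n$, the exponent can be $1$ and it can be $n$. In a family of environments indexed by graphs, it equals $r$ plus the average of the vertex cover number and the matching number.

**Literature.** The closest work is BNS, whose 2023 revision also characterizes second-best explainers among linear regressions on selected covariates. We know of no earlier published lower bound for arbitrary explainers in their model. Bhattacharjee and von Luxburg (2024) bound the data needed to check local explanations, which is a different resource. Mount and Reiter (1974) and Nisan and Segal (2006) measure mechanisms by the size of their message spaces, and Li and Yang (2020) study monitoring by finite partitions. Our exponent is analogous to that of high-resolution quantization (Gray and Neuhoff, 1998), with a mismatch of objectives as in Lapidoth (1997).

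Several tools are borrowed. Cyclic monotonicity is due to Rockafellar (1966) and, as an incentive condition, to Rochet (1987). Screening through small distortions of the decision is familiar from multidimensional delegation (Koessler and Martimort, 2012). Lemma 2 is a discrete form of the constructions of functions with prescribed gradient by Alberti (1991), Balogh (2003), and Alberti, Massaccesi and Merlo (2025). The passage from local flatness to covering bounds follows the idea of Mattila and Vuorinen (1990). The linear algebra in our examples comes from Flanders (1962), Lovász (1979), Buhler, Gupta and Harris (1987), and Bei et al. (2021).

Section 2 illustrates the results in a lending example. Section 3 gives the general model and results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model: Illustrative Example

### 2.1 Setup

As in BNS, a lender scores applicants who differ in two binary traits, so a score has four coordinates. Write the regulator's preferred score in orthonormal coordinates as $w=(z_1,z_2,x_1,x_2)$. These are the overall level, the effect of high utilization, the effect of past default, and the interaction. The state $w$ is uniform on a cube. The lender has a private Gaussian type $(\theta_1,\theta_2)$ and prefers the score

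$$u=w+\big(\theta_1,\ \theta_2,\ \alpha(\theta_1x_1+\theta_2x_2),\ \alpha(\theta_2x_1-\theta_1x_2)\big).$$

Misalignment is two-dimensional in every state. If $\alpha=0$, the lender wants to move only $z_1$ and $z_2$, and reporting these two numbers gives the first best. Now let $\alpha\ne0$.

### 2.2 Optimal Regulatory Policy

The exponents below follow from Propositions 1 and 2. The arguments in this section are intuition only.

**Audit based on a linear explainer.** Across states the biases span all four coordinates, so a first-best linear explainer must reveal the whole score.

**Audit that dictates a nonlinear explanation.** Nonlinearity alone does not help. For any two distinct states, some type would rather deliver the score meant for the other state. States that are much more than $\varepsilon$ apart thus need different messages, and the exponent is $4$.

**Audit based on a menu.** For each direction of $\theta$, there is a line in the $(x_1,x_2)$-plane along which that type's preferred score moves with the regulator's. The regulator gives each direction its own messages, each covering a piece of length $\sqrt\varepsilon$ along that line. A type for whom a message is not intended can gain only of order $\varepsilon$ by moving along such a piece. The regulator outweighs this gain by shifting each piece slightly more than $\varepsilon$ toward its intended type. Each message now serves about $\varepsilon^{-1/2}$ distinguishable states, and the exponent is $7/2$. No audit has a smaller exponent.

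## 3 A Model of Oversight with Finite Explanations

### 3.1 The Regulation and Explanation Game

**Assumption 1** (Preferences and information). *The state $w$ has a density that is bounded away from zero on its support, a compact convex set $Q\subset\mathbb R^n$ with nonempty interior. The type $\theta\in\mathbb R^r$, $r\ge1$, is independent of $w$, has full support, and has finite moments of all orders. Welfare from a prediction function $f\in\mathbb R^n$ is $-|f-w|^2$. Agent utility is $-|f-u|^2$, where*

$$u=w+b_\theta(w),\qquad b_\theta(w)=B(w)\theta .$$

*The $n\times r$ matrix $B(w)$ is twice continuously differentiable near $Q$ and has rank $r$ on $Q$.*

This is the quadratic model of BNS with a common, fixed, positive definite weight matrix, normalized to the identity. We identify the training state with the principal's bliss point.

**Assumption 2** (Timing).

1. *Rule-setting stage. The principal commits to a restriction $\mathcal F\subseteq\mathbb R^n$, a Borel explainer $\mathrm E:\mathbb R^n\to\{1,\dots,N\}$, and fines $c(i,w)\in[0,\infty]$.*
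2. *Training stage. The agent observes $(w,\theta)$ and chooses $f_\theta(w)\in\mathcal F$ to minimize $|f-u|^2+c(\mathrm Ef,w)$.*
3. *Audit stage. The principal observes $w$ and $\mathrm Ef$ and levies the fine. Fines do not enter welfare.*

We consider audits under which the agent has a measurable optimal choice with a finite fine. Ties may be broken in the principal's favor. An audit is *pass–fail* if all fines are $0$ or $\infty$. It *dictates* if exactly one message has a finite fine in each state.

Let $N(\varepsilon)$ be the least number of messages with which some audit achieves $\mathbb E|f_\theta(w)-w|^2\le\varepsilon^2$. Let $N_D(\varepsilon)$ be the least number among audits that dictate.

### 3.2 Two Measures of Local Alignment

Put $d=n-r$, and let $H(w)=\ker B(w)^\top$ be the $d$-dimensional space orthogonal to all biases in state $w$. On $H(w)$ define the bilinear forms

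$$m^w_\theta(x,x')=\langle Db_\theta(w)x,\ x'\rangle .$$

They record how a change $x$ in the state alters the agent's incentive to move in direction $x'$.

**Definition 1** (Joint alignment). *$\iota(w)$ is the largest dimension of a subspace $L\subseteq H(w)$ such that $m^w_\theta(x,x')=0$ for all $x,x'\in L$ and all $\theta$.*

A set is *cyclically monotone* for a bilinear form $m$ if $\sum_j m(x_j,x_{j+1}-x_j)\le0$ for every cycle $x_1,\dots,x_k,x_{k+1}=x_1$ in the set. A set is *$s$-separated* if its points are at distance at least $s$ from each other.

**Definition 2** (Single-type alignment). *Let $P_m(K)$ be the largest size of a $1$-separated, cyclically monotone subset of a closed ball of radius $K$. Put*

$$\sigma(m)=\lim_{K\to\infty}\frac{\log P_m(K)}{\log K},\qquad \sigma(w)=\inf_{|\theta|=1}\sigma(m^w_\theta).$$

The limit exists by Lemma 1. The subspace in Definition 1 is cyclically monotone for every type, so $\iota(w)\le\sigma(w)\le d$.

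### 3.3 Optimal Audits

Our main result gives both exponents exactly.

**Proposition 1** (Exact audit exponents). *Under Assumptions 1 and 2,*

$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\kappa:=n-\inf_{w\in Q}\frac{\iota(w)+\sigma(w)}2,$$

$$\lim_{\varepsilon\to0}\frac{\log N_D(\varepsilon)}{\log(1/\varepsilon)}=\kappa_D:=n-\min_{w\in Q}\iota(w).$$

*Both exponents are attained by pass–fail audits with $\mathcal F=\mathbb R^n$.*

The intuition is that moving a distance $t$ along $H(w)$ changes the agent's payoff by an amount of order $t^2$. The principal can afford rewards of order $\varepsilon$ to keep types apart. At distances above $\sqrt\varepsilon$ these rewards are too small, and a message must be safe against every type. At smaller distances it needs to be safe only against the type that selects it.

The proposition also addresses the fine schedules that BNS suggest as an extension. Fines that depend on the explanation and the state do not improve the exponent.

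In two leading cases, $\sigma$ has a closed form.

**Proposition 2** (Closed forms and the value of menus).

*(i) If $m$ is symmetric with $q$ negative eigenvalues, then $\sigma(m)=d-q$. If $m$ is antisymmetric, then $\sigma(m)=d-\frac12\operatorname{rank}m$.*

*(ii) It is always true that $\frac12(\kappa_D-r)\le\kappa-r\le\kappa_D-r$. If in each state the forms $m_\theta^w$ are all symmetric or all antisymmetric, then $\kappa-r\ge\frac34(\kappa_D-r)$. The constant $\frac34$ is attained in Section 2.*

### 3.4 The Role of Dimensionality

Let $k_{\rm lin}=\operatorname{rank}\mathbb E[(u-w)(u-w)^\top]$ be the rank used by BNS. It is the dimension of the span of all biases across states. It is also the least dimension of a first-best linear explainer, whose kernel must be orthogonal to every bias.

**Corollary 1** (How far the rank condition can be improved). *Under Assumptions 1 and 2, $r\le\kappa\le\kappa_D\le k_{\rm lin}$, and $\kappa=r$ if and only if all the forms $m^w_\theta$ vanish. Moreover:*

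*(a) For every $n$ there is an environment with $r=1$, $k_{\rm lin}=n$ and $\kappa=\kappa_D=1$.*

*(b) For every $n$ there is an environment with $r=1$ and $\kappa=\kappa_D=n$.*

*(c) There are environments with $r/n\to0$, $\kappa_D/n\to1$ and $\kappa/n\to\frac34$ as $n\to\infty$. In them, every type's bliss point is a strictly monotone function of the state.*

*(d) For every graph with $r\ge1$ edges, vertex cover number $\tau$ and matching number $\mu$, there is an environment with*

$$\kappa_D=r+\tau,\qquad \kappa=r+\frac{\tau+\mu}2 .$$

*In particular, computing either exponent is NP-hard.*

In (d), vertices are groups of applicants and each edge is a private motive to cross-subsidize between two groups. A dictated explanation must monitor a group on every edge. At fine scales, a menu has to deal with only one mixture of motives at a time, and the cost of doing so is the matching number.

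### 3.5 Extensions and Limits

**Remark 1** (Bounded types). *The upper bounds in Proposition 1 do not use full support. For every $\gamma>0$, the lower bounds hold with $\kappa-\gamma$ and $\kappa_D-\gamma$ whenever the support of $\theta$ contains a large enough ball around the origin. Its radius depends only on $\gamma$, $B$ and $Q$.*

We do not determine the exponent for a given bounded support, and we have no closed form for $\sigma(m)$ for a general form $m$. The results are asymptotic in $\varepsilon$ at fixed $n$, and the lower bounds may begin to bind only at very small $\varepsilon$. The explainers that attain them are finite codebooks and are not designed to be interpretable.

## 4 Conclusion

With smooth, state-dependent misalignment and unbounded light-tailed types, the information an audit needs is set by how the bias changes along the directions in which principal and agent locally agree. The rank of BNS bounds the resulting exponent from above. It can be exact, and it can be too large by a factor of $n$. The form of the audit matters as well: allowing several explanations to pass can lower the exponent below that of every audit that prescribes one.

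## Appendix: Proofs

### A.1 Cyclically Monotone Sets

Cycle sums are unchanged by translating a set, and their signs are unchanged by dilating it.

**Lemma 1.** *(a) The limit $\sigma(m)$ exists, and $P_m(K)\ge K^{\sigma(m)}$ for all $K\ge1$. It is unchanged by a linear change of coordinates. (b) If all cycle sums of $m$ vanish on $X$, then $m$ vanishes on the span of $X-X$.*

*Proof.* (a) Take an admissible set in a ball of radius $KK'$. A maximal $K'$-separated subset has at most $P_m(K)$ points. The balls of radius $K'$ around them cover the set, and each contains at most $P_m(K')$ of its points. Hence $P_m(KK')\le P_m(K)P_m(K')$. Since $P_m$ is finite and nondecreasing, Fekete's lemma shows that the limit exists and equals the infimum over $K>1$. A linear change of coordinates alters $K$ by at most a constant factor.

(b) Translate so that $0\in X$. The cycle $(0,x)$ gives $m(x,x)=0$. The cycle $(0,x,x')$ then gives $m(x,x')=0$. ∎

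### A.2 Lower Bounds in Proposition 1

Fix $w_0\in Q$, a unit vector $\phi_*\in\mathbb R^r$, and $K\ge2$. Write $\iota=\iota(w_0)$ and $P=P_m(K)$ for $m=m^{w_0}_{\phi_*}$. Let $\mathcal D=\{\pm e_1,\dots,\pm e_r\}$.

**Step 1: Compactness.** There is $\eta>0$ with the following property. Let $X$ be a $1/K$-separated subset of the closed unit ball of $\mathbb R^n$ such that

$$\langle b_\phi(w_0),x\rangle\le\eta\qquad(x\in X,\ \phi\in\mathcal D).\tag{1}$$

Call $X$ *$\phi$-good* if every cycle of distinct points of $X$ satisfies

$$\sum_j\langle Db_\phi(w_0)x_j,\ x_{j+1}-x_j\rangle\le\eta.\tag{2}$$

If $X$ is $\phi_*$-good, then $|X|\le P$. If $X$ is $\phi$-good for all $\phi\in\mathcal D$, then $|X|\le(2K+1)^\iota$.

To see this, note that $|X|\le(2K+1)^n$. Counterexamples with $\eta\to0$ would therefore have a subsequence converging to a counterexample with $\eta=0$. For $\eta=0$, (1) gives $X\subset H(w_0)$. Every cycle splits into cycles of distinct points, so the first claim is the definition of $P$. In the second claim, all cycle sums vanish for all types. By Lemma 1(b), $X$ lies in an affine subspace of dimension at most $\iota$, and comparing volumes gives the bound.

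**Step 2: Test types.** Let $\Lambda$ be large and $\rho$ small; they are fixed in Step 4. Constants $C$ may depend on $K,\Lambda,\rho$ and the environment, but not on $\varepsilon$ or the audit.

Take an audit with $N$ messages and loss at most $\varepsilon^2$. For each $\phi\in\mathcal D\cup\{\phi_*\}$, the unit ball around $\Lambda\phi$ has positive probability. It therefore contains a *test type* $\theta$ with $\mathbb E_w|f_\theta(w)-w|^2\le C\varepsilon^2$. Write $\theta_*$ for the test type of $\phi_*$.

By Markov's inequality and the lower bound on the density, there is a set $W\subseteq Q\cap\{|w-w_0|\le\rho\}$ of volume at least $1/C$ on which $|f_\theta(w)-w|\le C\varepsilon$ for all test types. Let $W_i=\{w\in W:\mathrm Ef_{\theta_*}(w)=i\}$.

**Step 3: Incentive constraints.** Let $w,w'\in W_i$, let $\theta$ be a test type, and put $j=\mathrm Ef_\theta(w)$. In state $w$, type $\theta_*$ could choose $f_\theta(w)$, which is within $C\varepsilon$ of his own choice. Hence $c(i,w)\le c(j,w)+C\varepsilon$.

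In the same state, type $\theta$ could choose $f_{\theta_*}(w')$ and pay $c(i,w)$. With $u=w+b_\theta(w)$, this gives $|w-u|^2\le|w'-u|^2+C\varepsilon$, that is,

$$\langle b_\theta(w),w'-w\rangle\le\tfrac12|w'-w|^2+C\varepsilon.\tag{3}$$

Next take a cycle $(w_j)$ in $W_i$, with choices $f_j$ and bliss points $u_j$ of type $\theta_*$. All $f_j$ have the same message, so $|f_j-u_j|^2\le|f_{j+1}-u_j|^2$. Summing gives $\sum_j\langle u_j,f_{j+1}-f_j\rangle\le0$.

Replacing each $f_j$ by $w_j$ changes this sum by $\sum_j\langle u_{j-1}-u_j,w_j-f_j\rangle$, whose absolute value is at most $C\varepsilon\sum_j|w_{j+1}-w_j|$. Also $\sum_j\langle w_j,w_{j+1}-w_j\rangle=-\frac12\sum_j|w_{j+1}-w_j|^2$. Therefore

$$\sum_j\langle b_{\theta_*}(w_j),w_{j+1}-w_j\rangle\le\sum_j\Big(\tfrac12|w_{j+1}-w_j|^2+C\varepsilon|w_{j+1}-w_j|\Big).\tag{4}$$

If the audit dictates, every type uses message $i$ on $W_i$, and (4) holds for every test type.

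**Step 4: Counting.** Let $\bar w\in W_i$ and $0<t\le2\rho$. Let $W'\subseteq W_i$ be $t/K$-separated and within distance $t$ of $\bar w$. Put $X=(W'-\bar w)/t$. If $\theta$ is the test type of $\phi$ and $w\in W'$, then

$$\Lambda^{-1}b_\theta(\bar w)=b_\phi(w_0)+O(\Lambda^{-1}+\rho),$$

$$\Lambda^{-1}\big(b_\theta(w)-b_\theta(\bar w)\big)=Db_\phi(w_0)(w-\bar w)+O\big((\Lambda^{-1}+\rho)t\big).$$

In this step the constants in $O(\cdot)$ depend only on $B$, $Q$ and $K$. Subtracting $b_\theta(\bar w)$ does not change a cycle sum, and cycles of distinct points have length at most $(2K+1)^n$. We obtain three estimates.

- Dividing (3) at $\bar w$ by $\Lambda t$ bounds the left side of (1) by $O(\Lambda^{-1}+\rho)+C\varepsilon/t$.
- Dividing (4) by $\Lambda t^2$ bounds the left side of (2) for $\phi_*$ by $O(\Lambda^{-1}+\rho)+C\varepsilon/t$.
- Summing (3) along a cycle and dividing by $\Lambda t^2$ bounds the left side of (2) for each $\phi\in\mathcal D$ by $O(\Lambda^{-1}+\rho)+C\varepsilon/t^2$.

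Fix $\Lambda$ and $\rho$ so that the $O(\cdot)$ terms are below $\eta/2$. By Step 1, there is a constant $C_0$ such that

$$|W'|\le P\ \text{ if }t\ge C_0\varepsilon,\qquad |W'|\le(2K+1)^\iota\ \text{ if }t\ge C_0\sqrt\varepsilon .$$

Taking $W'$ maximal covers the part of $W_i$ within $t$ of $\bar w$ by $|W'|$ balls of radius $t/K$ centered in $W_i$. Iterate from $t=2\rho$ until $t<C_0\varepsilon$. The ranges above and below $C_0\sqrt\varepsilon$ each take $\frac12\log(1/\varepsilon)/\log K$ steps, up to a bounded error. So $W_i$ is covered by $C\varepsilon^{-\gamma_K}$ balls of radius $C_0\varepsilon$, where

$$\gamma_K=\frac{\iota\log(2K+1)+\log P}{2\log K}.$$

Comparing with the volume of $W$ gives $N\ge\varepsilon^{\gamma_K-n}/C$. Letting $K\to\infty$ and optimizing over $\phi_*$ and $w_0$ gives the lower bound $\kappa$.

Under dictation, (4) holds for all test types, so $|W'|\le(2K+1)^\iota$ whenever $t\ge C_0\varepsilon$. The same count gives the lower bound $\kappa_D$.

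For fixed $w_0,\phi_*,K$, the argument used only that finitely many unit balls centered at norm $\Lambda$ have positive probability. This proves the lower bound in Remark 1. ∎

### A.3 Upper Bounds in Proposition 1

Fix $\beta\in(0,1/20)$. For small $\varepsilon$, put

$$\lambda=\lceil\varepsilon^{-\beta}\rceil,\qquad\rho=\lambda^{-3},\qquad R=\sqrt\varepsilon,\qquad\Delta=\lambda^7\varepsilon .$$

Constants $C$ and $O(\cdot)$ now depend only on $\beta$ and the environment. We build an audit with loss at most $C\lambda^{16}\varepsilon^2$ and at most $C\lambda^{11n+1}\varepsilon^{-\kappa}$ messages. This bounds the upper limit in Proposition 1 by $(\kappa+(11n+1)\beta)/(1-8\beta)$, and letting $\beta\to0$ completes the proof.

**Lemma 2.** *Let $A\subset\mathbb R^n$ be $\varepsilon$-separated with diameter at most $D\le1$. Then $A$ has a coloring with at most $C$ colors with the following property. For each $\ell$-Lipschitz $F:A\to\mathbb R^n$ there is $\psi:A\to\mathbb R$ with $|\psi|\le CD(\max|F|+\ell D)$ such that, whenever $q$ and $q'$ have the same color,*

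$$|\langle F(q),q'-q\rangle-\psi(q')+\psi(q)|\le C\lambda\ell\,|q'-q|^2 .$$

*Proof.* Put $A$ in a half-open cube of side $2D$. Subdivide it into nested cubes of side $s_j=2D\lambda^{-j}$ for $0\le j\le J=\lceil2/\beta\rceil$. A cube of level $J$ contains at most one point of $A$. Color each point by the parities of the integer coordinates of its cubes at levels $1,\dots,J$. This uses at most $2^{nJ}$ colors.

Choose a point of $A$ in each occupied cube, and let $c_j$ be the chosen point in the level-$j$ cube of $q$. Define

$$\psi(q)=\langle F(c_0),q-c_0\rangle+\sum_{j=1}^J\langle F(c_j)-F(c_{j-1}),\,q-c_j\rangle .$$

The $j$th term of the sum is at most $n\ell s_{j-1}s_j$ in absolute value, which gives the bound on $\psi$.

Let $q\ne q'$ have the same color, and let $k<J$ be the last level at which they share a cube. Equal parities imply $|q'-q|\ge s_{k+1}=s_k/\lambda$. The terms up to level $k$ contribute exactly $\langle F(c_k),q'-q\rangle$ to $\psi(q')-\psi(q)$. This differs from $\langle F(q),q'-q\rangle$ by at most $\sqrt n\,\ell s_k|q'-q|$. The later terms contribute at most $C\ell s_ks_{k+1}$. ∎

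**Step 1: A local normal form.** Cover $Q$ by $C\rho^{-n}$ balls of radius $\rho$ centered in $Q$. Fix one and move its center to $0$. Let $\Pi$ be the orthogonal projection on $H=H(0)$, and let $\Pi^\perp=I-\Pi$. Put $M_l=Db_{e_l}(0)$, and let $m(x,x')\in\mathbb R^r$ have entries $\langle M_lx,x'\rangle$.

The range of $B(0)$ is $H^\perp$, so there are matrices $\Gamma_l$ of bounded norm with

$$B(0)\Gamma_l=\Pi^\perp M_l^\top\Pi-\Pi^\perp M_l .$$

Let $G(q)$ be the matrix with columns $e_l+\Gamma_lq$, and put $\hat B=BG$. The $l$th column of $\hat B$ has derivative $\Pi M_l\Pi+S_l$ at $0$, where

$$S_l=\Pi M_l\Pi^\perp+\Pi^\perp M_l^\top\Pi$$

is symmetric. That column therefore equals $\nabla\Phi_l(q)+\Pi M_l\Pi q+h_l(q)$. Here $\Phi_l(q)=\langle b_{e_l}(0),q\rangle+\frac12\langle S_lq,q\rangle$, and $h_l$ vanishes at $0$ and is $C\rho$-Lipschitz on $\{|q|\le7\rho\}$.

For $q,q'$ in this set and $v=q'-q$, it follows that

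$$\hat B(q)^\top v=\Phi(q')-\Phi(q)+m(\Pi q,\Pi v)+\big(\langle h_l(q),v\rangle\big)_l+O\big(|v|\,|\Pi^\perp v|\big).\tag{5}$$

**Step 2: Anchors.** Write $\iota=\iota(0)$ and $\sigma=\sigma(0)$ for the values at the center, and let $L$ be a subspace as in Definition 1. Choose the following sets.

- A set of at most $C\rho^{-r}$ unit vectors $\phi\in\mathbb R^r$, called *directions*, that comes within $\rho/2$ of every unit vector.
- A maximal $\lambda^2R$-separated subset $Y$ of the $\rho$-ball of $L$. It has $|Y|\ge(\rho/(\lambda^2R))^\iota$.
- For each direction $\phi$, an $\varepsilon$-separated subset $X$ of the $R$-ball of $H$ that is cyclically monotone for $\langle\phi,m\rangle$. By Lemma 1(a), we can take $|X|\ge(R/\varepsilon)^\sigma$.
- A maximal $\varepsilon$-separated subset $Z$ of the $\rho$-ball of $H^\perp$.

The sums $y+p$ with $y\in Y$ and $p\in X$ are distinct and $\varepsilon$-separated. Their number is $n_0\ge\lambda^{-5n}\varepsilon^{-(\iota+\sigma)/2}$.

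Draw $a$ uniformly from the $4\rho$-ball of $H$. A given point of the $\rho$-ball of $H$ lies within $\varepsilon/2$ of $a+Y+X$ with probability at least $n_0(\varepsilon/(8\rho))^d\ge n_0\varepsilon^d$. Apply a union bound over an $\varepsilon/2$-net of that ball. It shows that some

$$C\log(1/\varepsilon)\,\varepsilon^{-d}/n_0\tag{6}$$

translates $a+Y+X$ together come within $\varepsilon$ of every point of the ball.

For each direction $\phi$ and each of its translates $a$, call the points

$$q=a+y+p+z\qquad(y\in Y,\ p\in X,\ z\in Z)$$

the *anchors* of the family $(\phi,a)$. They are $\varepsilon$-separated and satisfy $|q|\le7\rho$. Anchors of different families or balls are treated as distinct objects. For each direction, every state in the ball is within $2\varepsilon$ of an anchor with that direction.

**Step 3: A potential on each family.** Let $g(p)$ be the largest value of $\sum_j\langle\phi,m(p_j,p_{j+1}-p_j)\rangle$ over paths in $X$ from a fixed base point to $p$. This is finite by cyclic monotonicity, and

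$$\langle\phi,m(p,p'-p)\rangle\le g(p')-g(p).$$

Using this inequality in both directions at the base point gives $|g|\le CR^2$.

Apply Lemma 2 on $X$ to the fields $p\mapsto M_lp$. This gives a coloring and a map $\psi^0:X\to\mathbb R^r$ with $|\psi^0|\le CR^2$. Put

$$\zeta=g\phi+(I-\phi\phi^\top)\psi^0,\qquad \xi=m(p,p'-p)-\zeta(p')+\zeta(p).$$

For $p,p'$ of the same color,

$$|\xi|\le C\varepsilon,\qquad\langle\phi,\xi\rangle\le0,\qquad|(I-\phi\phi^\top)\xi|\le C\lambda|p'-p|^2 .\tag{7}$$

Apply Lemma 2 again, on the anchors of the family, to the fields $h_l$. This gives a second coloring and a map $\psi^1$ into $\mathbb R^r$. Define

$$\Psi(q)=\Phi(q)+m(a,y+p)+m(y,p)+\zeta(p)+\psi^1(q).$$

Since $m$ vanishes on $L\times L$, two anchors of the family satisfy

$$\begin{aligned}m(\Pi q,\Pi v)={}&m(a,\Pi v)+m(y',p')-m(y,p)+m(p,p'-p)\\&+m(p,y'-y)-m(y'-y,p').\end{aligned}$$

The second line vanishes if $y=y'$. Otherwise $\lambda^2R\le|y'-y|\le2|v|$, and it is $O(\lambda^{-2}|v|^2)$. In both cases $|p'-p|\le|v|$.

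Hence, if $q$ and $q'$ agree in both colors, (5) becomes

$$\hat B(q)^\top v=\Psi(q')-\Psi(q)+\xi+O\big(\lambda^{-2}|v|^2+|v|\,|\Pi^\perp v|\big).\tag{8}$$

**Step 4: The explainer.** Let $[\Psi(q)]$ be a nearest point of $\varepsilon\mathbb Z^r$ to $\Psi(q)$. The *message* of an anchor consists of its ball, its family, its two colors, and $[\Psi(q)]$. Associate with the anchor the prediction function

$$f(q)=q+\hat B(q)\big(\hat B(q)^\top\hat B(q)\big)^{-1}\big([\Psi(q)]-\Psi(q)+\Delta\phi\big).$$

Perturb these finitely many points by at most $\varepsilon^2$ so that they are all distinct. The explainer assigns to $f(q)$ the message of $q$. All other functions receive one extra message, which never passes.

There are $C\rho^{-n}$ balls, $C\rho^{-r}$ directions, the number (6) of translates, $C$ colors, and $C\varepsilon^{-r}$ rounded values. Since $n-(\iota+\sigma)/2\le\kappa$ at every center, the total is at most $C\lambda^{11n+1}\varepsilon^{-\kappa}$.

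Suppose that $q$ and $q'$ have the same message. Then (7) and (8) give $|\hat B(q)^\top v|\le C(\varepsilon+|v|^2)$. Since $\hat B(q)=B(0)+O(\rho)$ and $|v|\le14\rho$, we get $|\Pi^\perp v|\le C(\varepsilon+\rho|v|)$. Substituting this in (8) and using the definition of $f$ yields

$$\hat B(q)^\top\big(f(q')-f(q)\big)=\xi+O\big(\lambda^{-2}|v|^2+\Delta|v|+\varepsilon^2\big).\tag{9}$$

**Step 5: The agent's choice.** In state $w$, the principal takes the first ball that contains $w$. For each direction $\phi$, she takes the first anchor $q_\phi$ with that direction within $2\varepsilon$ of $w$. She passes exactly the messages of these anchors. With $f_\phi=f(q_\phi)$,

$$|f_\phi-w|\le C\Delta,\qquad\hat B(w)^\top(f_\phi-w)=\Delta\phi+O(\varepsilon).\tag{10}$$

Let $|\theta|\le\lambda$ and put $\vartheta=G(w)^{-1}\theta$, so that $|\vartheta|\le2\lambda$. The agent maximizes

$$\langle\vartheta,\hat B(w)^\top(f-w)\rangle-\tfrac12|f-w|^2$$

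over a finite set. Let $f(q')$ be any maximizer, and let $q=q_\phi$ be the anchor whose message it shares. Put $t=|f(q')-w|$, so that $|v|\le t+C\Delta$.

By (9), for small $\varepsilon$,

$$\langle\vartheta,\hat B(w)^\top(f(q')-f_\phi)\rangle\le\langle\vartheta,\xi\rangle+\tfrac18t^2+C\lambda^2\Delta^2 .$$

The agent weakly prefers $f(q')$ to $f_{\phi'}$ for every direction $\phi'$. Therefore

$$\tfrac38t^2\le\langle\vartheta,\hat B(w)^\top(f_\phi-f_{\phi'})\rangle+\langle\vartheta,\xi\rangle+C\lambda^2\Delta^2 .\tag{11}$$

*Case 1: $\vartheta=0$ or $|\phi-\vartheta/|\vartheta||\le\rho$.* Take $\phi'=\phi$. We have $\langle\vartheta,\phi\rangle\ge0$, and the component of $\vartheta$ orthogonal to $\phi$ has length at most $2\lambda^{-2}$. By (7),

$$\langle\vartheta,\xi\rangle\le C\lambda^{-1}|v|^2\le\tfrac18t^2+C\Delta^2 .$$

*Case 2: $|\phi-\vartheta/|\vartheta||>\rho$.* Take $\phi'$ within $\rho/2$ of $\vartheta/|\vartheta|$. Then $\langle\vartheta,\phi-\phi'\rangle\le-\frac38\rho^2|\vartheta|$. By (7) and (10), the first two terms on the right of (11) sum to at most $|\vartheta|(-\frac38\rho^2\Delta+C\varepsilon)$. This is negative for small $\varepsilon$, because $\rho^2\Delta=\lambda\varepsilon$.

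In both cases $t\le C\lambda\Delta=C\lambda^8\varepsilon$.

Types with $|\theta|>\lambda$ have probability at most $\lambda^{-2/\beta}\,\mathbb E|\theta|^{2/\beta}\le C\varepsilon^2$. Their error is bounded, because all passing functions lie in a bounded set. The loss is thus at most $C\lambda^{16}\varepsilon^2$, as claimed.

**Dictation.** Repeat the construction with the single label $\phi=0$ and with $X=\{0\}$. Take $Y$ to be a maximal $\varepsilon$-separated subset of the $\rho$-ball of $L$, so that $n_0\ge(\rho/\varepsilon)^\iota$.

All terms involving $p$ vanish, and so does $\xi$. Equations (8)–(11) hold as before. Only one message passes in each state, and (11) with $\phi'=\phi$ gives $t\le C\lambda\Delta$. The number of messages is at most $C\lambda^{11n+1}\varepsilon^{-\kappa_D}$.

Neither construction used full support. This completes the proofs of Proposition 1 and Remark 1. ∎

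### A.4 Proof of Proposition 2

**A family of environments.** Write $w=(z,x)\in\mathbb R^r\times\mathbb R^d$ and let $Q$ be a cube. For any $d\times d$ matrices $M_1,\dots,M_r$, put

$$b_\theta(z,x)=(\theta,\ M_\theta x),\qquad M_\theta=\sum_l\theta_lM_l .\tag{12}$$

In every state, projection on the last $d$ coordinates maps $H(w)$ isomorphically onto $\mathbb R^d$. It carries $m^w_\theta$ to the form $\langle M_\theta\,\cdot,\cdot\rangle$. So $\iota$ and $\sigma$ are constant and can be read off from the matrices.

**Part (i).** Let $m$ be symmetric, and let $H_+$ be the span of its eigenvectors with nonnegative eigenvalues. On $H_+$ each cycle sum equals $-\frac12\sum_jm(x_{j+1}-x_j,x_{j+1}-x_j)\le0$. Hence $\sigma(m)\ge d-q$.

Conversely, two-point cycles give $m(x-x',x-x')\ge0$ on any cyclically monotone set. The length of $x-x'$ is then at most a constant times the length of its projection on $H_+$. This gives $P_m(K)\le CK^{d-q}$.

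If $m$ is antisymmetric, reversing a cycle changes the sign of its sum. All cycle sums on a cyclically monotone set therefore vanish. By Lemma 1(b), $\sigma(m)$ is the largest dimension of a subspace on which $m$ vanishes, which is $d-\frac12\operatorname{rank}m$.

**Part (ii).** The general bounds follow from $\iota\le\sigma\le d$.

For the sharper bound, take a state that minimizes $\iota$, and let $m_{\theta_0}$ have the largest rank $k$ among its forms. Part (i), applied to $\pm\theta_0$, gives $d-\sigma\ge k/2$.

Every $m_\theta$ vanishes on the kernel of $m_{\theta_0}$, by the following argument of Flanders (1962). Write $m_{\theta_0}$ as an invertible $k\times k$ block and a zero block. In $m_{\theta_0}+sm_\theta$, the Schur complement of the first block is $s$ times the restriction of $m_\theta$ to the kernel, plus $O(s^2)$. It vanishes for small $s$ because $k$ is maximal.

Hence $d-\iota\le k\le2(d-\sigma)$, and

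$$\kappa-r\ge\tfrac12\big[(d-\iota)+(d-\sigma)\big]\ge\tfrac34(d-\iota)=\tfrac34(\kappa_D-r).$$

The example of Section 2 is (12) with

$$M_\theta=\alpha\begin{pmatrix}\theta_1&\theta_2\\\theta_2&-\theta_1\end{pmatrix}.$$

Each nonzero $M_\theta$ has one negative eigenvalue, so $\sigma=1$. The equations $x_1^2-x_2^2=0$ and $x_1x_2=0$ force $x=0$, so $\iota=0$. Thus $\kappa_D=4$ and $\kappa=7/2$. ∎

### A.5 Proof of Corollary 1

The orthogonal complement of the span of all biases is also orthogonal to the range of every $Db_\theta(w)$. Hence $\iota(w)\ge n-k_{\rm lin}$, which gives $\kappa_D\le k_{\rm lin}$. The other general claims follow from $\iota\le\sigma\le d$.

**(a)** Near $w=0$, define $s(w)$ implicitly by $\sum_{j=1}^nw_js^{j-1}=s$ and $s(0)=0$. Let $Q$ be a small cube around $0$, and put $B(w)=(1,s,\dots,s^{n-1})^\top$. Implicit differentiation shows that $\nabla s$ is a nonzero multiple of $B$. So $DB(w)x=0$ for $x\in H(w)$, and $\kappa=\kappa_D=1$. Since $s$ takes an interval of values, the vectors $B(w)$ span $\mathbb R^n$.

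**(b)** Use (12) with $r=1$ and $M_1=I$. Type $\theta=-1$ gives $\sigma=0$, and hence $\iota=0$.

**(c)** Use (12) with $d$ even and generic antisymmetric matrices. They are invertible, so $\sigma=d/2$.

The tuples that vanish on a given $k$-dimensional subspace have codimension $r\binom k2$, while such subspaces form a manifold of dimension $k(d-k)$. Almost every tuple therefore has $\iota\le(2d+r)/(r+2)$, as in Buhler, Gupta and Harris (1987). Taking $r=\lceil\sqrt d\,\rceil$ gives the stated limits. Antisymmetry gives $\langle u-u',w-w'\rangle=|w-w'|^2$ for every type.

**(d)** Use (12) with one $x$-coordinate for each vertex and the matrix $e_ie_j^\top-e_je_i^\top$ for each edge $ij$. The largest rank of a real antisymmetric matrix supported on the edges of a graph is $2\mu$ (Lovász, 1979). So $\sigma=d-\mu$.

Next, $\iota$ is the independence number $d-\tau$, as shown by Bei et al. (2021); we recall the argument. All the forms vanish on the coordinate subspace of an independent set. Conversely, let them vanish on a $k$-dimensional subspace. That subspace projects isomorphically onto some $k$ coordinates, so it has a basis that restricts to the standard basis there. An edge between two of these coordinates would give the value $\pm1$ on the corresponding basis vectors. The $k$ coordinates are therefore independent.

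Proposition 1 now gives the formulas. Computing $\tau$ is NP-hard, while $\mu$ can be computed in polynomial time. ∎

## References

Alberti, G. (1991): "A Lusin type theorem for gradients," *Journal of Functional Analysis*, 100, 110–118.

Alberti, G., A. Massaccesi, and A. Merlo (2025): "Frobenius theorem and fine structure of tangency sets to non-involutive distributions," arXiv:2506.03715.

Balogh, Z. M. (2003): "Size of characteristic sets and functions with prescribed gradient," *Journal für die reine und angewandte Mathematik*, 564, 63–83.

Bei, X., S. Chen, J. Guan, Y. Qiao, and X. Sun (2021): "From independent sets and vertex colorings to isotropic spaces and isotropic decompositions: Another bridge between graphs and alternating matrix spaces," *SIAM Journal on Computing*, 50, 924–971.

Bhattacharjee, R. and U. von Luxburg (2024): "Auditing local explanations is hard," arXiv:2407.13281.

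Blattner, L., S. Nelson, and J. Spiess (2021): "Unpacking the Black Box: Regulating Algorithmic Decisions," version of July 21, 2021; revised 2023, arXiv:2110.03443.

Buhler, J., R. Gupta, and J. Harris (1987): "Isotropic subspaces for skewforms and maximal abelian subgroups of p-groups," *Journal of Algebra*, 108, 269–279.

Flanders, H. (1962): "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society*, 37, 10–16.

Gray, R. M. and D. L. Neuhoff (1998): "Quantization," *IEEE Transactions on Information Theory*, 44, 2325–2383.

Koessler, F. and D. Martimort (2012): "Optimal delegation with multi-dimensional decisions," *Journal of Economic Theory*, 147, 1850–1881.

Lapidoth, A. (1997): "On the role of mismatch in rate distortion theory," *IEEE Transactions on Information Theory*, 43, 38–47.

Li, A. and M. Yang (2020): "Optimal incentive contract with endogenous monitoring technology," *Theoretical Economics*, 15, 1135–1173.

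Lovász, L. (1979): "On determinants, matchings, and random algorithms," in *Fundamentals of Computation Theory*, 565–574.

Mattila, P. and M. Vuorinen (1990): "Linear approximation property, Minkowski dimension, and quasiconformal spheres," *Journal of the London Mathematical Society*, 42, 249–266.

Mount, K. and S. Reiter (1974): "The informational size of message spaces," *Journal of Economic Theory*, 8, 161–192.

Nisan, N. and I. Segal (2006): "The communication requirements of efficient allocations and supporting prices," *Journal of Economic Theory*, 129, 192–224.

Rochet, J.-C. (1987): "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, 16, 191–200.

Rockafellar, R. T. (1966): "Characterization of the subdifferentials of convex functions," *Pacific Journal of Mathematics*, 17, 497–510.
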